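\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[2]{\|#1\|_{#2}}
\newcommand{\sys}{(\ref{m1})--(\ref{m3})}

\title{Control by thermostats with Lipschitz nonlinearities:\\ a short proof of well-posedness and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reaction-diffusion process in a bounded domain is steered in closed loop by finitely many control and measurement devices. For a globally Lipschitz reaction term, globally Lipschitz switching functions and a finite time horizon, Dudziuk proved that this model has a unique weak solution. He also showed that, on bounded sets of controls and initial conditions, the solution is bounded and depends on these data in a Lipschitz manner.

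We give a short proof of these results. Expanding one square yields a norm which controls the solution, its gradient and its time derivative, and in which the problem is a contraction. The bound and the stability estimate are then two instances of one inequality. If $H^1(\Omega)$ embeds compactly in $L^2(\Omega)$, as Dudziuk assumes, a third instance shows that weak convergence of the controls implies norm convergence of the solutions, for a fixed initial condition. This sharpens his result on weak-$*$ convergence of a subsequence.
\end{abstract}

\noindent\textit{2020 MSC:} 35A01, 35A02, 35B30, 35K58, 35Q93

\section{Introduction}

This note concerns a process which is observed by $K$ measurement devices and influenced by $J$ control devices, with the aim of keeping it near a prescribed trajectory. The model, taken from \cite{D}, consists of the equation
\begin{equation}\label{m1}
\left\{\begin{array}{ll}
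y_t-D\Delta y=f(y)+\sum_{j=1}^J g_j(x)\kappa_j(t) & \text{on } Q_T=\Omega\times(0,T),\\
\partial y/\partial n=0 & \text{on } \partial\Omega\times(0,T),\\
y(\cdot,0)=y_0 & \text{on } \Omega,
\end{array}\right.
\end{equation}
coupled with
\begin{equation}\label{m2}
\beta_j\kappa_j'+\kappa_j=W_j(y,y^*)\quad\text{on }(0,T),\qquad \kappa_j(0)=\kappa_{j0},\qquad j=1,\dots,J,
\end{equation}
where
\begin{equation}\label{m3}
W_j(y,y^*)=\sum_{k=1}^K\alpha_{jk}\,w_k\Big(\int_\Omega h_k\,(y-y^*)\,dx\Big).
\end{equation}
The \emph{measurement device} $h_k$ records a deviation of the state $y$ from the \emph{reference trajectory} $y^*$. The readings pass through the \emph{switching functions} $w_k$ and are combined with \emph{weights} $\alpha_{jk}$. The outcome drives the \emph{signal} $\kappa_j$, which is the intensity of the \emph{control device} $g_j$. The family $u=(g_j,h_k,\alpha_{jk})$ is called the \emph{control}.

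Thermostat models of this kind go back to Glashoff and Sprekels \cite{GS}, who treated linear heat flow. Stefan problems were considered in \cite{HNS}, and a semilinear equation with devices inside the domain in \cite{DN}. The last two works admit discontinuous switching and obtain solutions from a Kakutani-type theorem.

The closest work is that of Dudziuk \cite{D}, where $f$ and $w_k$ are globally Lipschitz. Its main theorems are a bound for weak solutions \cite[Th.~3.2]{D} and their Lipschitz dependence on the control and the initial condition \cite[Th.~3.3]{D}, both for bounded sets of data. Each is proved by its own Gr\"onwall computation, followed by separate estimates of $\nabla y$, $y'$ and $\kappa_j'$. Existence \cite[Th.~3.1, Cor.~3.4]{D} rests on the known solvability of the semilinear heat equation, the Schauder theorem and a truncation. Stability under weak convergence of controls \cite[Th.~3.6]{D} rests on the Aubin--Lions lemma and a passage to the limit in each term.

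We know of no other proof written for this model, but the general theory of semilinear equations offers one. The variation of constants formula is a contraction in the exponentially weighted norm of Bielecki \cite{B}; see \cite[Sec.~2]{BK}, and \cite[Sec.~13.3]{vN} for a textbook account. This produces mild solutions and bounds in $C([0,T];L^2(\Omega))$. To reach the theorems of \cite{D} that way, one must also construct the semigroup, identify mild solutions with weak ones, and estimate the gradient and the time derivative.

Our objective is to prove all the above results of \cite{D}, under its Lipschitz assumptions, without any of these steps. We measure a function by the size of the data of the linear problem that it solves. An identity shows that this one norm controls every quantity to be estimated, and the contraction is carried out directly in it. It follows that the distance from the solution to an \emph{arbitrary} function $\zeta$ of the solution space is bounded by the residual of $\zeta$ in the system. The theorems correspond to three choices:
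\begin{center}
\begin{tabular}{lll}
$\zeta=0$ & the bound & Theorem \ref{t:bound},\\
$\zeta=$ the solution for other data & Lipschitz stability & Theorem \ref{t:stab},\\
$\zeta=$ the solution for the limit control & weakly convergent controls & Theorem \ref{t:weak}.
\end{tabular}
\end{center}
Only the last one needs the compactness of $H^1(\Omega)\subset L^2(\Omega)$. It gives norm convergence of the whole sequence, where \cite{D} gives weak-$*$ convergence of a subsequence. No existence theorem or estimate for parabolic equations is quoted. The ingredients are known and are credited in Section \ref{s:prop}; our contribution is to combine them into this proof.

Section \ref{s:set} contains the assumptions and rewrites \sys{} as one equation. Section \ref{s:prop} contains the theorems and their proofs.

\section{Setting the problem --- assumptions and the operator form}\label{s:set}

All spaces are real. We use the following notation:
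\begin{center}
\begin{tabular}{lcp{0.7\textwidth}}
$\nm{\cdot}{2}$, $\nm{\cdot}{2,q}$ & --- & the norms of $L^2(\Omega)$ and $L^q(0,T;L^2(\Omega))$,\\
$H$ & --- & the Hilbert space $L^2(\Omega)\times\R^J$, called $X^0$ in \cite{D},\\
$V$ & --- & the Hilbert space $H^1(\Omega)\times\R^J$, so that $V\subset H\subset V^*$ densely,\\
$|\cdot|$ & --- & the norm of $H$ or of a Euclidean space,\\
$\langle\cdot,\cdot\rangle$ & --- & the pairing of a dual space with the original one.
\end{tabular}
\end{center}
Write $z=(y,\kappa)$ with $\kappa=(\kappa_1,\dots,\kappa_J)$. The solution space $X^2$ of \cite{D} is the Banach space of those $z$ for which
\[
\nm{z}{X^2}=\nm{y}{2,\infty}+\nm{\nabla y}{2,2}+\nm{y'}{L^2(0,T;H^1(\Omega)^*)}
+\sum_{j=1}^J\big(\nm{\kappa_j}{L^\infty(0,T)}+\nm{\kappa_j'}{L^2(0,T)}\big)
\]
is finite. Beyond basic functional analysis we quote one fact, which is needed already to give a meaning to the initial condition \cite[Prop.~23.23]{Z}: if $z\in L^2(0,T;V)$ and $z'\in L^2(0,T;V^*)$, then $z\in C([0,T];H)$ and
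\begin{equation}\label{chain}
|z(t)|^2-|z(0)|^2=2\int_0^t\langle z',z\rangle\,ds,\qquad 0\le t\le T.
\end{equation}
In particular, $X^2=\{z\in L^2(0,T;V):\ z'\in L^2(0,T;V^*)\}$.

Our assumptions are:
\begin{enumerate}[(I)]
\item $\Omega\subset\R^d$ is a bounded domain, $J,K$ are positive integers, and $T,D,\beta_1,\dots,\beta_J\in(0,\infty)$;
\item $f,w_1,\dots,w_K\colon\R\to\R$ are globally Lipschitz, with constants $L,L_1,\dots,L_K$;
\item $y^*\in L^2(Q_T)$.
\end{enumerate}
In \cite{D} it is required in addition that $y^*\in L^\infty(0,T;L^2(\Omega))$ and that $H^1(\Omega)\subset L^2(\Omega)$ be compact. The initial condition $z_0=(y_0,\kappa_{10},\dots,\kappa_{J0})$ lies in $H$, and the control lies in the Hilbert space
\[
U=L^2(\Omega)^J\times L^2(\Omega)^K\times\R^{JK}.
\]
We keep the notion of solution of \cite[Def.~2.1]{D}.

\begin{definition}\label{def}
A function $z=(y,\kappa)\in X^2$ with $z(0)=z_0$ is a weak solution of \sys{} if
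\begin{gather*}
\int_0^T\langle y',\phi\rangle+D(\nabla y,\nabla\phi)_{L^2(\Omega)}-\Big(f(y)+\sum_{j=1}^J g_j\kappa_j,\ \phi\Big)_{L^2(\Omega)}dt=0,\\
\int_0^T\big(\beta_j\kappa_j'+\kappa_j-W_j(y,y^*)\big)\,\xi\,dt=0,\qquad j=1,\dots,J,
\end{gather*}
for all $\phi\in L^2(0,T;H^1(\Omega))$ and $\xi\in L^2(0,T)$.
\end{definition}

A control $u$ determines three linear maps:
\[
G\kappa=\sum_{j=1}^J g_j\kappa_j,\qquad My=\Big(\int_\Omega h_ky\,dx\Big)_{k=1}^K,\qquad \alpha=(\alpha_{jk})\colon\R^K\to\R^J.
\]
They depend linearly on $u$, and each has norm at most $\nm{u}{U}$ by the Cauchy--Schwarz inequality. Let $w(s)=(w_k(s_k))_{k=1}^K$ for $s\in\R^K$, let $\beta=\mathrm{diag}(\beta_j)$, and put
\begin{gather*}
\langle A(y,\kappa),(\phi,\xi)\rangle=D(\nabla y,\nabla\phi)_{L^2(\Omega)},\\
F_u(y,\kappa)=\Big(f(y)+G\kappa,\ \ \beta^{-1}\big[\alpha\,w(M(y-y^*))-\kappa\big]\Big).
\end{gather*}
The operator $A\colon V\to V^*$ is bounded, symmetric and nonnegative. The map $F_u\colon H\to H$ depends on $t$ through $y^*$, which we do not display.

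Set $\ell=\max_kL_k$ and $b=\max_j\beta_j^{-1}$. For controls of norm at most $R$ and for a.e.\ $t$,
\begin{align}
|F_u(z^1)-F_u(z^2)|&\le\Lambda\,|z^1-z^2|,\qquad \Lambda:=L+R+b+b\ell R^2,\label{F1}\\
|F_u(0)|&\le|f(0)|\,|\Omega|^{1/2}+bR\,|w(0)|+b\ell R^2\nm{y^*}{2},\label{F2}\\
|F_{u^1}(z)-F_{u^2}(z)|&\le\big(|\kappa|+b\,|w(0)|+2b\ell R\,\nm{y-y^*}{2}\big)\,\nm{u^1-u^2}{U}.\label{F3}
\end{align}
The first two bounds are read off from the formula for $F_u$, since $w$ is $\ell$-Lipschitz. For the third, put $e=y-y^*$ and write
\[
\alpha^1w(M^1e)-\alpha^2w(M^2e)=(\alpha^1-\alpha^2)\,w(M^1e)+\alpha^2\big[w(M^1e)-w(M^2e)\big].
\]
Since $F_u$ is continuous in $(z,y^*)$, the bounds (\ref{F1}) and (\ref{F2}) show that it maps $L^2(0,T;H)$ into itself. Definition \ref{def} therefore says exactly that
\begin{equation}\label{abs}
z\in X^2,\qquad z'+Az=F_u(z)\ \text{ in }L^2(0,T;V^*),\qquad z(0)=z_0.
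\end{equation}

\section{Properties of the system}\label{s:prop}

We begin with the linear part of (\ref{abs}). Existence and uniqueness come next, and then the bound and the two stability theorems.

For $\lambda>0$, give $V$ the Hilbert norm $\nm{v}{\lambda}=(\langle Av,v\rangle+\lambda|v|^2)^{1/2}$, and let $\nm{\cdot}{*}$ be the dual norm on $V^*$. These are equivalent to the usual norms, with constants depending only on $D$ and $\lambda$. By definition and by duality,
\begin{equation}\label{emb}
|v|\le\lambda^{-1/2}\nm{v}{\lambda}\quad(v\in V),\qquad \nm{\eta}{*}\le\lambda^{-1/2}|\eta|\quad(\eta\in H).
\end{equation}
Define a norm on $Y=L^2(0,T;V^*)\times H$ and a bounded operator $P\colon X^2\to Y$ by
\[
\nm{(p,\eta)}{Y}^2=\int_0^Te^{-2\lambda t}\nm{p}{*}^2\,dt+|\eta|^2,\qquad Pz=(z'+Az,\ z(0)).
\]

\begin{lemma}\label{lem}
Assume (I) and let $\lambda>0$. If $z\in X^2$ and $v(t)=e^{-\lambda t}z(t)$, then
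\begin{equation}\label{key}
|v(t)|^2+\int_0^t\big(\nm{v}{\lambda}^2+\nm{v'}{*}^2\big)\,ds\ \le\ \nm{Pz}{Y}^2,\qquad 0\le t\le T.
\end{equation}
Moreover, $\nm{z}{X^2}\le c\,\nm{Pz}{Y}$ with $c=c(T,D,J,\lambda)$, and $P$ is bijective.
\end{lemma}

The sources of this lemma are as follows. The bijectivity of $P$ is a case of a classical theorem of J.-L.~Lions. The expansion of the square below is a weighted form of the inf-sup identity for the heat equation, which we take from Ern, Smears and Vohral\'ik \cite[Th.~2.1]{ESV}. The argument for surjectivity, with its choice of test functions, follows the inf-sup proof of Lions' theorem; see \cite[Ch.~6]{EG} and also \cite{S}.

\begin{proof}
The operator $A+\lambda$ is the Riesz isometry of $(V,\nm{\cdot}{\lambda})$ onto $(V^*,\nm{\cdot}{*})$. Since $e^{-\lambda t}(z'+Az)=v'+(A+\lambda)v$, expanding the square gives
\[
e^{-2\lambda t}\nm{z'+Az}{*}^2=\nm{v'}{*}^2+2\langle v',v\rangle+\nm{v}{\lambda}^2 .
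\]
Integrating and using (\ref{chain}), we obtain (\ref{key}). The bound for $\nm{z}{X^2}$ follows, because $z=e^{\lambda t}v$, $z'=e^{\lambda t}(v'+\lambda v)$ and $\lambda\nm{v}{*}\le\nm{v}{\lambda}$. Hence $P$ is injective and has closed range.

It remains to see that a continuous functional on $Y$ which vanishes on the range is zero. Such a functional is given by $\varphi\in L^2(0,T;V)$ and $\psi\in H$ with
\[
\int_0^T\langle z'+Az,\varphi\rangle\,dt+(z(0),\psi)_H=0\qquad\text{for all }z\in X^2.
\]
Take $z=\theta(t)a$ with $\theta\in C_c^\infty(0,T)$ and $a\in V$. As $A$ is symmetric, this gives $\varphi'=A\varphi$, so $\varphi\in X^2$. We may therefore take $z=t\varphi$, which gives
\[
\int_0^T\big(|\varphi|^2+2t\langle A\varphi,\varphi\rangle\big)\,dt=0.
\]
Thus $\varphi=0$. Constant functions $z$ now show that $\psi$ is orthogonal to $V$, so $\psi=0$.
\end{proof}

The next theorem contains the inequality from which everything else follows. As in \cite{B}, the weight is chosen to absorb the Lipschitz constant. The inequality itself is the usual error bound in Banach's fixed-point theorem, whose use for continuous dependence is folklore; compare \cite[Prop.~2.1]{BK}.

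\begin{theorem}\label{t:main}
Assume (I)--(III). Let $z_0\in H$ and $\nm{u}{U}\le R$. Then \sys{} has exactly one weak solution $z$, and for every $\zeta\in X^2$
\begin{equation}\label{res}
\nm{z-\zeta}{X^2}\le C_0\Big(\nm{\zeta'+A\zeta-F_u(\zeta)}{L^2(0,T;V^*)}+|\zeta(0)-z_0|\Big).
\end{equation}
The constant $C_0$ depends only on $T$, $D$, $J$ and the number $\Lambda$ in (\ref{F1}).
\end{theorem}

\begin{proof}
Choose $\lambda=2\Lambda$ and define $N\colon X^2\to Y$ by $N(z)=(F_u(z),z_0)$. Then (\ref{abs}) reads $Pz=N(z)$. By (\ref{F1}) and (\ref{emb}),
\[
\nm{F_u(z^1)-F_u(z^2)}{*}\le\frac{\Lambda}{\lambda}\nm{z^1-z^2}{\lambda}=\frac12\nm{z^1-z^2}{\lambda}.
\]
Square this, multiply by $e^{-2\lambda t}$, integrate, and apply (\ref{key}) to $z^1-z^2$. The result is
\[
\nm{N(z^1)-N(z^2)}{Y}\le\tfrac12\nm{Pz^1-Pz^2}{Y}.
\]
So $N\circ P^{-1}$ is a contraction of $Y$, and $Pz=N(z)$ has exactly one solution. For this solution and any $\zeta\in X^2$,
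\[
\nm{Pz-P\zeta}{Y}=\nm{N(z)-P\zeta}{Y}\le\tfrac12\nm{Pz-P\zeta}{Y}+\nm{N(\zeta)-P\zeta}{Y}.
\]
By Lemma \ref{lem}, $\nm{z-\zeta}{X^2}\le2c\,\nm{P\zeta-N(\zeta)}{Y}$. Returning to the usual norm of $V^*$ gives (\ref{res}).
\end{proof}

We now deduce the two main theorems of \cite{D}, numbered 3.2 and 3.3 there. In both of them, the constant depends only on
\begin{equation}\label{list}
T,\ |\Omega|,\ K,\ J,\ L,\ f(0),\ (L_k),\ (w_k(0)),\ R,\ R^0,\ \nm{y^*}{2,2},\ D,\ (\beta_j),
\end{equation}
which is the same list as in \cite{D}. Recall that $\nm{\eta}{V^*}\le|\eta|$ for $\eta\in H$.

\begin{theorem}\label{t:bound}
Assume (I)--(III). There is a constant $C_1$, depending only on (\ref{list}), such that for $\nm{u}{U}\le R$ and $|z_0|\le R^0$ the weak solution satisfies
\[
\nm{z}{X^2}\le C_1 .
\]
\end{theorem}

\begin{proof}
Take $\zeta=0$ in (\ref{res}). By (\ref{F2}), the assertion holds with
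\[
C_1=C_0\Big(T^{1/2}\big(|f(0)|\,|\Omega|^{1/2}+bR\,|w(0)|\big)+b\ell R^2\nm{y^*}{2,2}+R^0\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:stab}
Assume (I)--(III). For $i=1,2$, let $z^i$ be the weak solution for a control $u^i$ and an initial condition $z_0^i$, where $\nm{u^i}{U}\le R$ and $|z_0^i|\le R^0$. Then
\[
\nm{z^1-z^2}{X^2}\le C\,\big(\nm{u^1-u^2}{U}^2+|z_0^1-z_0^2|^2\big)^{1/2},
\]
where $C$ depends only on (\ref{list}).
\end{theorem}

\begin{proof}
Apply (\ref{res}) to $z^1$ with $\zeta=z^2$. The residual is $F_{u^2}(z^2)-F_{u^1}(z^2)$. By (\ref{F3}) and Theorem \ref{t:bound}, its norm in $L^2(0,T;H)$ is at most $C_2\nm{u^1-u^2}{U}$, where
\[
C_2=T^{1/2}\big((1+2b\ell R)\,C_1+b\,|w(0)|\big)+2b\ell R\,\nm{y^*}{2,2}.
\]
The assertion follows with $C=C_0(1+C_2^2)^{1/2}$.
\end{proof}

\begin{remark}
Both estimates are printed in \cite{D} with a strict inequality. This is obtained by enlarging the constants, except in Theorem \ref{t:stab} for identical data. There both sides vanish, and the sign has to be read as $\le$.
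\end{remark}

Finally we consider weakly convergent controls. The residual in (\ref{res}) can be evaluated along the fixed limit solution, so no compactness of the sequence of solutions is needed.

\begin{theorem}\label{t:weak}
Assume (I)--(III), and assume that the embedding $H^1(\Omega)\subset L^2(\Omega)$ is compact. Let $u^n\rightharpoonup u$ weakly in $U$, and let $z^n$ and $z$ be the corresponding weak solutions with the same initial condition $z_0\in H$. Then $\nm{z^n-z}{X^2}\to0$.
\end{theorem}

\begin{proof}
Choose $R$ bounding the norms of $u$ and of all $u^n$. By (\ref{res}), applied to $z^n$ with $\zeta=z=(y,\kappa)$,
\[
\nm{z^n-z}{X^2}\le C_0\nm{r^n}{L^2(0,T;V^*)},\qquad r^n=F_u(z)-F_{u^n}(z).
\]
We have $\alpha^n\to\alpha$ and, for a.e.\ $t$,
\[
G^n\kappa(t)\rightharpoonup G\kappa(t)\ \text{ in }L^2(\Omega),\qquad M^n(y(t)-y^*(t))\to M(y(t)-y^*(t))\ \text{ in }\R^K.
\]
Hence $r^n(t)\rightharpoonup0$ in $H$. The embedding $H\subset V^*$ is compact, being the adjoint of $V\subset H$, so $\nm{r^n(t)}{V^*}\to0$. By (\ref{F3}), these norms are bounded by one function in $L^2(0,T)$. Dominated convergence completes the proof.
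\end{proof}

Norm convergence implies weak-$*$ convergence, so Theorem \ref{t:weak} contains \cite[Th.~3.6]{D}.

\section{Concluding remarks}

Theorems \ref{t:main}--\ref{t:weak} cover all the theorems and corollaries of \cite{D}. In the first three of them, the feedback law enters only through the bounds (\ref{F1})--(\ref{F3}), and no regularity of $\partial\Omega$ is used.

Theorem \ref{t:weak} bears on the optimal choice of devices, which motivated \cite{D}. Under its assumptions, every cost functional that is lower semicontinuous in the norm of $X^2$ attains its minimum over the solutions generated by a nonempty weakly compact set of controls. Indeed, a minimizing sequence of controls has a weakly convergent subsequence, and along it the solutions converge in norm. The cost need not be convex, and it may involve $\nabla y$ or $y(T)$.

Like the theorems of \cite{D}, ours need global Lipschitz continuity. They do not cover discontinuous switching, or the cubic reaction term used in the simulations of \cite{D}. Our constants also grow exponentially with $T$, so the estimates do not address the long-time stabilization observed in those simulations.

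\begin{thebibliography}{99}

\bibitem{B} A.~Bielecki, \emph{Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires}, Bull. Acad. Polon. Sci. Cl.~III 4 (1956), 261--264.

\bibitem{BK} A.~Bobrowski, M.~Kunze, \emph{Irregular convergence of mild solutions of semilinear equations}, arXiv:1807.04815.

\bibitem{D} G.~Dudziuk, \emph{The model of closed-loop control by thermostats: properties and numerical simulations}, arXiv:1305.5442.

\bibitem{DN} G.~Dudziuk, M.~Niezg\'odka, \emph{Closed-loop control of a reaction-diffusion system}, arXiv:1109.4530.

\bibitem{EG} A.~Ern, J.-L.~Guermond, \emph{Theory and Practice of Finite Elements}, Springer, 2004.

\bibitem{ESV} A.~Ern, I.~Smears, M.~Vohral\'ik, \emph{Guaranteed, locally space-time efficient, and polynomial-degree robust a posteriori error estimates for high-order discretizations of parabolic problems}, SIAM J. Numer. Anal. 55 (2017); arXiv:1610.01804.

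\bibitem{GS} K.~Glashoff, J.~Sprekels, \emph{An application of Glicksberg's theorem to set-valued integral equations arising in the theory of thermostats}, SIAM J. Math. Anal. 12 (1981), 477--486.

\bibitem{HNS} K.-H.~Hoffmann, M.~Niezg\'odka, J.~Sprekels, \emph{Feedback control via thermostats of multidimensional two-phase Stefan problems}, Nonlinear Anal. 15 (1990), 955--976.

\bibitem{vN} J.~van Neerven, \emph{Functional Analysis}, Cambridge University Press, 2022; arXiv:2112.11166.

\bibitem{S} N.~Saito, \emph{Notes on the Banach--Ne\v{c}as--Babu\v{s}ka theorem and Kato's minimum modulus of operators}, arXiv:1711.01533.

\bibitem{Z} E.~Zeidler, \emph{Nonlinear Functional Analysis and its Applications II/A: Linear Monotone Operators}, Springer, 1990.

\end{thebibliography}

\end{document}
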